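# Pricing Sparsities in High-Dimensional Linear Contextual Bandits: Exact Minimax Regret from Channel Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse parameters and decaying covariance spectra both make high-dimensional contextual bandits tractable. We determine their effect on the minimax regret, including the leading constant. We assume a fixed number $K$ of arms, independent Gaussian contexts with known covariances, Gaussian noise, and comparable signal strengths with bounded signal-to-noise ratio. For arbitrary compact parameter sets of given signal strength, which may differ across arms, the minimax regret equals a weighted sum of their Shannon capacities, up to an explicit error. The error is of lower order when the capacities dominate both $\log T$ and the entropy of the sets at every fixed resolution. This yields exact asymptotics for $\ell_1$-bounded sparse arms, arms with power-law spectra, arms with both structures, and mixtures of these. One greedy policy attains them all without being told the parameter sets. For an $s$-sparse parameter shared by all arms with isotropic contexts, and $1\ll s\ll p$, we remove the entropy condition and obtain the constant at every horizon. When also $T\gg s\log(p/s)$, the worst case over signal strengths is $(1+o(1))\,\zeta_K\sigma\sqrt{2Ts\log(p/s)}$, where $\zeta_K$ is the expected maximum of $K$ standard normals. The policies come from minimax duality and are not claimed to be computationally efficient.

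## 1 Introduction

When the context dimension $p$ exceeds the horizon $T$, a linear contextual bandit can only be learned by using structure. One line of work assumes sparse parameters (Bastani & Bayati, 2020; Hao et al., 2020; Li et al., 2022). Another assumes decaying covariance eigenvalues (Komiyama & Imaizumi, 2023). Zhao, Chen & Zheng (2025) proposed treating the two together. Their explore-then-commit algorithm, HOPE, is analyzed in four scenarios: sparse parameters, sparse eigenvalues, both at once, and different structures on different arms.

Their upper bounds leave open what each structure is worth, how the contributions of different arms combine, and whether one policy can obtain the full benefit of every structure. In offline estimation, such questions have exact answers for ellipsoids (Pinsker, 1980) and sparse vectors (Donoho et al., 1992). For high-dimensional bandits, the closest exact result we know is Bayesian and concerns an isotropic Gaussian prior with $T$ proportional to $p$ (Singhvi et al., 2026).

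We answer these questions for independent Gaussian contexts with known covariances, under the conditions of Sec. 2.

- ***A general formula.*** The minimax regret is $\sum_i\kappa_i\,\mathrm{Cap}_i(a_iT)$, up to an error with no explicit dependence on $p$ (Theorem 1). Here $\mathrm{Cap}_i$ is the capacity of a Gaussian channel whose inputs are the parameters of arm $i$, $a_i$ is the probability that the arm is optimal, and $\kappa_i$ is an explicit price per nat. The formula is asymptotically exact under the entropy condition of Corollary 1.
- ***Four scenarios.*** We evaluate it for $\ell_1$-bounded sparse parameters, power-law spectra, their combination, and mixtures across arms. One policy attains every constant without knowing the parameter sets (Propositions 1–4).
- ***Every horizon.*** For a shared sparse parameter and isotropic contexts, we also determine the cost of the initial phase in which nothing has yet been learned. This gives the sharp constant at all horizons and all bounded signal-to-noise ratios (Theorem 2).

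## 2 Problem Formulation

**Contexts.** There are $K\ge2$ arms and $T$ rounds. The contexts $x_t^{(i)}\sim N(0,\Sigma^{(i)})$ in $\mathbb R^p$ are independent across arms and rounds. The matrices $\Sigma^{(i)}\succ0$ are known.

**Rewards.** The agent sees all contexts, chooses $i(t)$, and observes $y_t=\langle x_t^{(i(t))},\theta^{(i(t))}\rangle+\varepsilon_t$. The noises are independent $N(0,\sigma^2)$ variables, with $\sigma$ known.

**Models.** A *model* assigns to each arm a nonempty compact set
$$\Theta_i\subseteq\{\theta:\theta^\top\Sigma^{(i)}\theta=\rho_i^2\}.$$
Write $w_i=(\Sigma^{(i)})^{1/2}\theta^{(i)}$, $W_i=(\Sigma^{(i)})^{1/2}\Theta_i$ and $r=\max_i\rho_i>0$.

**Assumption 1.** For a constant $B\ge1$, we have $\min_i\rho_i\ge r/B$ and $r\le B\sigma$.

This plays the role of Assumption 1(A) of Zhao et al. (2025). Constants $c,C,\delta_0$ depend only on $K$ and $B$ unless stated otherwise.

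**The Design Objective.** The regret of a policy is
$$R(T;\theta)=\mathbb E\sum_{t\le T}\Big[\max_i\langle x_t^{(i)},\theta^{(i)}\rangle-\langle x_t^{(i(t))},\theta^{(i(t))}\rangle\Big].$$
The minimax regret $R^*(T)$ is the infimum, over randomized policies, of its supremum over $\prod_i\Theta_i$. We write $u\sim v$ when $u/v\to1$, and $\log_+u=\max\{\log u,0\}$.

## 3 Capacities and Prices

For a law $\pi$ of $w\in\mathbb R^p$, let $I_\pi(\tau)=I(w;\sqrt\tau\,w+N(0,I_p))$. The *capacity* of arm $i$ is
$$\mathrm{Cap}_i(n)=\sup\{I_\pi(n/\sigma^2):\pi\text{ is supported on }W_i\}.$$
Let $Z\sim N(0,I_K)$ and $i^*=\arg\max_j\rho_jZ_j$. Define
$$a_i=\mathbb P(i^*=i),\qquad\kappa_i=\frac{\sigma^2}{\rho_i}\,\mathbb E[Z_i\mid i^*=i],\qquad\mathcal R(T)=\sum_{i=1}^K\kappa_i\,\mathrm{Cap}_i(a_iT).$$
Under Assumption 1, both $a_i$ and $r\kappa_i/\sigma^2$ lie in $[c,C]$. If every $\rho_i$ equals $\rho$, then $a_i=1/K$ and $\kappa_i=\zeta_K\sigma^2/\rho$, where $\zeta_K=\mathbb E\max_iZ_i$.

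Let $N_i(\delta)$ be the least number of Borel cells of diameter at most $\delta r$ that partition $W_i$. Put $H(\delta)=\sum_i\log N_i(\delta)$.

Capacity enters for two reasons. Once the parameters are roughly known, the regret of a greedy decision is linear in the squared estimation errors. The squared error on an arm is also proportional to the information in its next reward. The proof must show that choosing among contexts does not disturb the second relation, and that the total information is that of the Gaussian channel.

## 4 The MPG Algorithm

The *posterior-greedy* policy of a prior pulls the arm with the largest posterior mean reward at the current context. Mixed posterior greedy (MPG) randomizes the prior once.

**Algorithm 1 (MPG).** *Input:* finitely many priors on $(\theta^{(1)},\dots,\theta^{(K)})$ and a distribution over them.

1. Draw one prior $\bar\pi$.
2. In each round, pull a maximizer of $\langle x_t^{(i)},\mathbb E_{\bar\pi}[\theta^{(i)}\mid\text{history}]\rangle$, breaking ties uniformly.

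There is no exploration phase. Suitable inputs exist by a duality argument (Lemma 1).

## 5 Theoretical Analysis

Define
$$\mathrm{Err}=\inf_{0<\delta\le\delta_0}\Big\{\delta\,\mathcal R(T)+\frac{\sigma^2}{r}\Big[H(\delta)+\delta^{-3}\log\big(2+Tr^2/\sigma^2\big)\Big]\Big\}.$$

**Theorem 1.** *Under Assumption 1, the following hold for all $p$ and $T$.*

*(a) Every model satisfies $|R^*(T)-\mathcal R(T)|\le C\,\mathrm{Err}$.*

*(b) Given $J$ models with the same covariances, one MPG policy has worst-case regret at most $\mathcal R(T)+C\,\mathrm{Err}+C(\sigma^2/r)\log J$ on each of them, with $\mathcal R$, $\mathrm{Err}$ and $r$ computed for that model.*

**Corollary 1.** *Consider a sequence of models with $K,B$ fixed. If*
$$H(\delta)+\log(2+Tr^2/\sigma^2)=o\Big(\sum_i\mathrm{Cap}_i(a_iT)\Big)\quad\text{for every fixed }\delta>0,$$
*then $R^*(T)\sim\mathcal R(T)$.*

In Scenarios 1–4, $T\to\infty$ while $K,\sigma,\rho_i$ and $\theta_{\max}>r$ are fixed. The decay exponent $b$ may vary with $T$ in a compact subset of $(0,2)$.

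**Table 1.** Regret in the four scenarios. The HOPE column suppresses $K$ and logarithms and takes $p$ polynomial in $T$. HOPE is stated for possibly correlated arms and does not take the covariance matrices as input, so the assumptions differ.

| Scenario | HOPE upper bound | Minimax regret here, up to $1+o(1)$ |
|---|---|---|
| Sparse (here also $\ell_1$ norm at most $L$) | $s^{1/3}T^{2/3}$ | $\sum_i\kappa_i\,[s\log\frac ps+\frac s2\log\frac{TL^2}{s^2}]$ |
| $\lambda_k=k^{-1-T^{-\alpha}}$ | $T^{\max\{(2+\alpha)/4,\,(2-\alpha)/3\}}$ | explicit constant $\times\sqrt T$ |
| $\lambda_k=k^{-b}$, $b<1$, $p\asymp T^\gamma$, $\gamma>1$ | $T^{\frac12+\frac\gamma4\min\{2-b,\,3-3b\}}$ | explicit constant $\times\,T^{1/(1+b)}$ |
| Both ($M^2$ an effective rank) | $M^{2/3}T^{2/3}$ | $\sum_i\kappa_i\,\frac sb\log\frac{T}{s^{1+b}}$ if $p\ge(T/s)^{1/b}$ |
| Mixed | largest of the arms' rates | sum of the arms' terms |

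### 5.1 Scenario 1: Sparse Model Parameters

An arm has *type 1* if $\Sigma^{(i)}=I$ and $\Theta_i$ imposes $\|\theta\|_0\le s$ and $\|\theta\|_1\le L$, where
$$s\to\infty,\qquad p/s\to\infty,\qquad2\rho_i\le L=o(\sqrt s),\qquad\frac{TL^2}{s^2\log(p/s)}\to\infty.$$

**Proposition 1.** *A type 1 arm has*
$$\mathrm{Cap}_i(a_iT)\sim s\log\frac ps+\frac s2\log\frac{TL^2}{s^2}.$$
*If all arms have type 1, then $R^*(T)\sim\mathcal R(T)$.*

**Remark 1.** Without the $\ell_1$ bound, Theorem 1 still gives $R^*(T)\asymp s\log(p/s)+s\log(T/s)$ when $1\ll s\ll p$ and $T\gg s\log(p/s)$. Liu & Song (2025) ask whether an extra factor $\log s$ in their bound can be removed. In our special setting, no such factor is needed.

### 5.2 Scenario 2: Sparse Eigenvalues

An arm has *type 2* if $\Sigma^{(i)}$ has eigenvalues $k^{-b}$, $p\ge T$, and $\Theta_i$ imposes $\|\theta\|_2\le\theta_{\max}$.

**Proposition 2.** *A type 2 arm has*
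$$\mathrm{Cap}_i(a_iT)\sim\frac b2\left(\frac{(1+b)(\theta_{\max}^2-\rho_i^2)\,a_iT}{b\,\sigma^2}\right)^{1/(1+b)}.$$
*If all arms have type 2, then $R^*(T)\sim\mathcal R(T)$.*

Example 1(A) of Zhao et al. (2025) has $b=1+T^{-\alpha}$. With equal signal strengths, for every fixed $\alpha>0$,
$$R^*(T)\sim\frac{\zeta_K\sigma}{\rho}\sqrt{K(\theta_{\max}^2-\rho^2)\,T/2}.$$

### 5.3 Scenario 3: Both Sparsities

Let $q=\min\{p,(T/s)^{1/b}\}$. An arm has *type 3* if $\Sigma^{(i)}=\mathrm{diag}(k^{-b})$ and $\Theta_i$ imposes $\|\theta\|_0\le s$ and $\|\theta\|_2\le\theta_{\max}$, where $s\to\infty$ and $q/s\to\infty$.

**Proposition 3.** *A type 3 arm has*
$$\mathrm{Cap}_i(a_iT)\sim s\log\frac qs+\frac s2\log\frac{T}{sq^b}.$$
*If all arms have type 3, then $R^*(T)\sim\mathcal R(T)$.*

Once $p\ge(T/s)^{1/b}$, the capacity is asymptotic to $(s/b)\log(T/s^{1+b})$. The decay removes the dependence on $p$, and the sparsity removes the power of $T$.

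### 5.4 Scenario 4: Mixed Sparsities

**Proposition 4.** *Let each arm have one of the three types, with its own parameters. Then $R^*(T)\sim\mathcal R(T)$. This is attained by an MPG policy that is given $T,\sigma,B$ and the covariances, but no sparsity level, norm bound or signal strength.*

### 5.5 A Shared Sparse Parameter at Every Horizon

Without an $\ell_1$ bound, the entropy of a sparse class can be as large as its capacity, and Corollary 1 need not apply. We solve this case when all arms share one parameter, as in Oh et al. (2021) and Li et al. (2022). Put
$$h=s\log(p/s),\qquad n^*=\frac{2h}{\log(1+\rho^2/\sigma^2)}.$$

**Theorem 2.** *Let $\Sigma^{(i)}=I$ and $\theta^{(i)}=\theta$ for all $i$. Fix $K$ and $B$, and let $s\to\infty$ and $p/s\to\infty$.*

*(a) For any sequences $T\ge1$ and $0<\rho\le B\sigma$, the minimax regret over $\{\|\theta\|_0\le s,\ \|\theta\|_2=\rho\}$ satisfies*
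$$R^*(T)\sim\zeta_K\Big[\rho\min\{T,n^*\}+\frac{\sigma^2s}{2\rho}\log_+\frac T{n^*}\Big].$$

*(b) An MPG policy that does not depend on $s$ or $\rho$ attains this value whenever $T/n^*$ is bounded away from zero.*

*(c) If $T/h\to\infty$, the minimax regret over $\{\|\theta\|_0\le s,\ \|\theta\|_2\le B\sigma\}$ is*
$$(1+o(1))\,\zeta_K\,\sigma\sqrt{2Ts\log(p/s)},$$
*and the policy in (b) attains it.*

Here information has two prices. The coefficient values cost $\zeta_K\sigma^2/\rho$ per nat, as in Theorem 1. The $h$ nats of the support cost $2\zeta_K\rho/\log(1+\rho^2/\sigma^2)$ each, which is at least twice as much.

## 6 Conclusions

With independent Gaussian contexts of known covariance, and under the condition of Corollary 1, the structure of an arm affects the leading term of the minimax regret only through its capacity. Contributions of different arms add, and one greedy policy attains their sum. For a shared sparse parameter, the initial search phase also has an exact price.

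## A Related Works

**High-dimensional linear contextual bandits.** The four scenarios are due to Zhao et al. (2025). Ren & Zhou (2024) prove a lower bound of order $\sqrt{sT}$ for a shared sparse parameter. Liu & Song (2025) obtain nearly matching rates through cumulative estimation error. That context diversity can replace exploration is known (Bastani et al., 2021; Oh et al., 2021).

Singhvi et al. (2026) split Bayes regret into an optimal value and a decision loss, for a shared parameter with an isotropic Gaussian prior and $T$ proportional to $p$. Manikantan & Bhattacharjee (2026) prove the related invariance of the design spectrum under selection. Our Proposition 5 is a decomposition of the same kind, for arbitrary localized priors and arbitrary horizons.

**High-dimensional linear regression.** Cumulative estimation error is linked to entropy and capacity by Yang & Barron (1999) and No & Weissman (2014). Controlling the posterior covariance through the decrease of the Bayes error follows Reeves & Pfister (2019). Interpolating between regression and a Gaussian channel is used by Barbier et al. (2020). We adapt both devices to selected contexts and to relative error.

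The threshold $n^*$ and the area argument in App. D come from Reeves et al. (2019), who treat offline regression at large signal-to-noise ratio. Bounding Bayes regret by information and then applying duality follows Russo & Van Roy (2016) and Bubeck et al. (2015).

## B Theoretical Results and Proofs

### B.1 Notations and Standard Facts

Rescale so that $\sigma=1$, and whiten the contexts to $g_t^{(i)}\sim\gamma_p:=N(0,I_p)$. Put $\ell=\log(2+Tr^2)$. A policy is a sequence of kernels from the history and current contexts to arms. Mixtures of policies can be written in this form. Let $\mathcal F_t$ be the history of the first $t$ rounds.

Fix a prior, a policy and an arm $i$. Given $\mathcal F_{t-1}$, let $m_{t,i}$ and $V_{t,i}$ be the mean and covariance of $w_i$, and define
$$e_{t,i}=\operatorname{tr}V_{t,i},\qquad f_{t,i}=\|V_{t,i}\|_F\le e_{t,i},\qquad S_i=\sum_{t\le T}\mathbb Ee_{t,i},$$
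$$\mu_{t,i}(dg)=\mathbb P\big(i(t)=i,\ g_t^{(i)}\in dg\mid\mathcal F_{t-1}\big).$$
Let $a_{t,i}$ be the mass of $\mu_{t,i}$. The process $e_{t,i}$ is a supermartingale. If $\|w_i\|=\rho_i$ almost surely, then $\|m_{t,i}\|^2=\rho_i^2-e_{t,i}$. We drop $i$ when it is fixed.

For a shared parameter, $\mu_t$ denotes the conditional law of the chosen context, and $a_t=1$. In both settings $\mu_t\le K\gamma_p$.

We use three facts.

**(F1)** Let $w$ be bounded, and let $Y_\tau=\tau w+\mathsf B_\tau$ for an independent Brownian motion $\mathsf B$. With $V=\operatorname{Cov}(w\mid Y_\tau)$,
$$\frac d{d\tau}I(w;Y_\tau)=\tfrac12\mathbb E\operatorname{tr}V,\qquad\frac d{d\tau}\mathbb E\operatorname{tr}V=-\mathbb E\|V\|_F^2$$
(Guo et al., 2005; Payaró & Palomar, 2009). In particular, $I_\pi$ is increasing and concave. The maximum-entropy bound gives $I_\pi(\tau)\le\frac12\sum_k\log(1+\tau\,\mathbb Ew[k]^2)$, summing over coordinates.

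**(F2)** If $\phi$ has second moment at most $v$ under both $P$ and $Q$, then
$$(\mathbb E_P\phi-\mathbb E_Q\phi)^2\le4v\,\mathrm{KL}(P\|Q).$$
This follows from Cauchy–Schwarz and $\int(\sqrt{dP}-\sqrt{dQ})^2\le\mathrm{KL}(P\|Q)$.

**(F3)** If two whitened parameters have armwise norms at most $r$ and armwise distances at most $u$, the regrets of any policy differ by at most $CT(1+r\sqrt T)u$. Indeed, each round's loss changes by at most $Cu$ in mean and has second moment at most $Cr^2$. The laws of the history have divergence at most $KTu^2/2$, so (F2) applies.

### B.2 The General Regret Bound

Define the shortfall from posterior-greedy play by
$$\Delta_t=\mathbb E\Big[\max_i\langle g_t^{(i)},m_{t,i}\rangle-\langle g_t^{(i(t))},m_{t,i(t)}\rangle\Bigm|\mathcal F_{t-1}\Big]\ge0.$$
The following proposition is proved in App. C.

**Proposition 5.** *Let $\delta\le\delta_0$. Suppose each marginal $\pi_i$ of a prior is supported on a subset of $W_i$ of diameter at most $\delta r$. For any policy, put*
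$$X=\sum_i\kappa_iI_{\pi_i}(a_iT)+\sum_t\mathbb E\Delta_t.$$
*The Bayes regret is at most $(1+C\delta)X+C\ell/(r\delta^3)$. If the prior is a product over arms, it is also at least $(1-C\delta)X-C\ell/(r\delta^3)$.*

**Lemma 1 (Duality).** *Let $\Omega$ be a finite disjoint union of compact parameter sets, and let $U$ be constant on each. Suppose that for every prior on $\Omega$, some posterior-greedy policy has $\int(R-U)\le0$. Then for every $\eta>0$, some MPG policy has $R<U+\eta$ on $\Omega$.*

*Proof.* By (F3), the functions $R-U$ of MPG policies form a convex subset of $C(\Omega)$. If this set misses the open convex set $\{\phi:\max\phi<\eta\}$, separation gives a probability measure with $\int(R-U)\ge\eta$ for all MPG policies. This contradicts the hypothesis. ∎

**Lemma 2 (Mixing priors).** *Let $\bar\pi\ge\omega\pi$ be priors under which all $\|w_i\|\le B$, with posterior means $\bar m$ and $m$. If a policy has $a_{t,i}\ge c$ for all $t,i$, then*
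$$\sum_{t,i}\mathbb E_\pi\|m_{t,i}-\bar m_{t,i}\|^2\le C\log(1/\omega).$$
*For a shared parameter, this holds for every policy.*

*Proof.* Given $\mathcal F_{t-1}$, let $\mathrm{KL}_t$ be the divergence between the laws of round $t$ under $\pi$ and $\bar\pi$. The laws of the history satisfy $P_{\bar\pi}\ge\omega P_\pi$, so $\sum_t\mathbb E_\pi\mathrm{KL}_t\le\log(1/\omega)$.

Put $d_i=m_{t,i}-\bar m_{t,i}$. The statistic $y_t\operatorname{sign}\langle g_t^{(i(t))},d_{i(t)}\rangle$ has second moment at most $1+KB^2$ under both laws. Its two means differ by
$$\sum_i\int|\langle g,d_i\rangle|\,d\mu_{t,i}\ \ge\ \sum_i\|d_i\|\int_0^\infty(a_{t,i}-Ku)_+\,du\ \ge\ c\sum_i\|d_i\|.$$
Apply (F2) and sum over $t$. For a shared parameter, the sum over $i$ has one term. ∎

**Proof of Theorem 1.** *Lower bound.* Fix $\delta\le\delta_0$. Conditioning on the cell that contains $w_i$ lowers mutual information by at most $\log N_i(\delta)$ on average. Hence some law $\pi_i$ on a single cell has
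$$I_{\pi_i}(a_iT)\ge\mathrm{Cap}_i(a_iT)-\log N_i(\delta)-1.$$
Apply Proposition 5 to $\prod_i\pi_i$, use $\Delta_t\ge0$, and optimize over $\delta$.

*Upper bound.* It suffices to prove (b). For each model, choose $\delta$ attaining $\mathrm{Err}$ within a factor of two, and split the model into its $e^{H(\delta)}$ product cells.

Take any prior on the disjoint union of the models. Condition it on each cell, choosing an arbitrary law on cells of mass zero. Let $\bar\pi$ be the mixture of these laws with weights $\omega=J^{-1}e^{-H(\delta)}$.

Run the posterior-greedy policy of $\bar\pi$. Its scores are conditionally independent and symmetric, so $a_{t,i}\ge2^{-K}/K$. We evaluate it under the law $\pi$ of one cell. There $\|m_{t,i}\|\ge r/(2B)$, provided $\delta_0$ is small.

Let $U,U'$ be centered and jointly Gaussian, with $\|U\|_{L^2}=u$, $\|U-U'\|_{L^2}=v$ and angle $\vartheta$. Then $1-\cos\vartheta\le2v^2/u^2$, and
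$$\mathbb E[U;\,U>0\ge U']=\frac{u(1-\cos\vartheta)}{2\sqrt{2\pi}}\le\frac{v^2}u.$$
The final bound also holds if $U'=0$. Applying it to the score difference of each ordered pair of arms gives
$$\Delta_t\le\frac Cr\sum_i\|m_{t,i}-\bar m_{t,i}\|^2.$$
By Lemma 2, $\sum_t\mathbb E\Delta_t\le C(H(\delta)+\log J)/r$.

Proposition 5 now bounds the Bayes regret on this cell by $\mathcal R(T)+C\,\mathrm{Err}+Cr^{-1}\log J$. The same policy achieves the corresponding bound on every cell. Average over the original prior and apply Lemma 1. ∎

Corollary 1 follows by fixing $\delta$, passing to the limit, and then letting $\delta\downarrow0$.

### B.3 Scenarios 1–4

Here $\tau=a_iT$ and $\rho=\rho_i$. Constants may also depend on the fixed quantities of Sec. 5.

**Lemma 3 (Block prior).** *Take $s'$ disjoint blocks of $M\to\infty$ coordinates. Independently in each block, give one uniformly chosen coordinate the value $vU$, where $U$ is uniform on $[1-1/\log M,1]$. If $\tau v^2\ge(2-o(1))\log M$, then*
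$$I_\pi(\tau)\ge(1-o(1))\,s'\big[\log M+\tfrac12\log(\tau v^2)\big].$$

*Proof.* Suppose first that $\tau v^2\ge(2+\epsilon)\log M$. The largest observation in a block then finds its location with probability $1-o(1)$. By Fano's inequality, the location contributes $(1-o(1))\log M$ nats.

Adding independent noise increases differential entropy. So, given the location, the amplitude contributes at least $\log(\sqrt\tau\,v/\log M)-\frac12\log(2\pi e)$. Sum over blocks. The boundary case follows from $I_\pi(\tau)\ge I_\pi((1+\epsilon)\tau)/(1+\epsilon)$. ∎

In the lower bounds below, we construct coordinates $2,\dots,p$ and choose the first coordinate to make $\|w\|=\rho$. Observing this extra coordinate cannot reduce the information.

**Type 1.** Describing the support costs at most $\log\binom ps\le h+s$ nats. A real variable $Y$ has differential entropy at most $\log(2e\,\mathbb E|Y|)$. By concavity, the values on the support therefore contribute at most $s\log(C(1+\sqrt\tau L/s))$. This is the upper bound. Lemma 3 with $s'=s-1$, $M=\lfloor(p-1)/s'\rfloor$ and $v=(L-\rho)/s$ matches it.

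By Maurey's sampling argument, the $\ell_1$ ball of radius $L$ is covered by $\binom{2p+k}{k}$ Euclidean balls of radius $L/\sqrt k$. For fixed $\delta$, take $k=\lceil4L^2/(\delta r)^2\rceil=o(s)$. Then $\log N_i(\delta)\le k\log(3ep/k)=o(h)$. Also, $\log T\le\log(TL^2/s^2)+2\log s+C=o(\mathrm{Cap}_i)$.

For Remark 1, the class without the $\ell_1$ bound has $\mathrm{Cap}_i\le h+s+\frac s2\log(1+\tau\rho^2/s)$ and $H(\delta_0)=O(h)$. This gives the upper bound. For the lower bound, restrict to a type 1 subclass with $L/\sqrt s\to0$ sufficiently slowly.

**Type 2.** Work in an eigenbasis and put $P=\theta_{\max}^2-\rho^2$. Subject to $\sum_kv_k\le P$, the sum $\frac12\sum_k\log(1+\tau k^{-b}v_k)$ is maximized by water-filling:
$$v_k=\frac{(d^b-k^b)_+}{\tau},\qquad d\sim\Big(\frac{(1+b)P\tau}b\Big)^{1/(1+b)}.$$
The maximum is $\frac b2\sum_{k\le d}\log(d/k)\sim bd/2$.

For fixed $k_0$, each $\theta\in\Theta_i$ satisfies $\rho^2\le\sum_{k\le k_0}\theta_k^2+k_0^{-b}\theta_{\max}^2$. Hence $\sum_{k>k_0}\theta_k^2\le P+k_0^{-b}\theta_{\max}^2$. The first $k_0$ coordinates carry $O(k_0\log T)=o(d)$ nats. Apply (F1) and then let $k_0\to\infty$ to get the upper bound.

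For the lower bound, use budget $(1-\epsilon)P$ and draw independent $\theta_k\sim N(0,v_k)$ for $2\le k\le d$. Since $\max_kv_k=O(1/d)$, the event
$$\Big\{\sum_k\theta_k^2\le P,\ \ \sum_kk^{-b}\theta_k^2\le\rho^2\Big\}$$
fails with probability $\eta=o(1)$. On this event, the completed vector lies in $\Theta_i$. Conditional on failure, the second moments are at most $v_k/\eta$. So conditioning on success loses at most
$$\log2+\frac\eta2\sum_k\log(1+\tau k^{-b}v_k/\eta)=o(d)$$
nats. Let $\epsilon\downarrow0$.

The set $W_i$ lies in an ellipsoid with semi-axes $\theta_{\max}k^{-b/2}$, so $N_i(\delta)$ is bounded uniformly in $p$. Also $\log T=o(d)$.

**Type 3.** Put $u=\log(q/s)$ and $\Lambda=\log(T/s^{1+b})\ge bu$. The claimed capacity equals $s[\Lambda/2+(1-b/2)u]$. By (F1), coordinates beyond $q$ carry $O(s)$ nats.

Enlarge the support among the first $\lfloor q\rfloor$ coordinates to a set $\mathcal S$ of size $s$. The weights $\omega_k=1/((1+u)\max\{k,s\})$ sum to at most one over $k\le q$. Hence so do the weights $s!\prod_{k\in\mathcal S}\omega_k$ over such sets. The entropy of $\mathcal S$ is therefore at most
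$$\mathbb E\sum_{k\in\mathcal S}\log_+(k/s)+s\log(e(1+u)).$$
Given $\mathcal S$, let $v_k$ be the second moment of $\theta_k$. Since $1+\tau k^{-b}v_k\le(1+\tau k^{-b}/s)(1+sv_k)$, the values carry at most
$$\sum_{k\in\mathcal S}\Big[\frac\Lambda2-\frac b2\log\frac ks\Big]+O(s)$$
nats. Finally, $\sum_{k\in\mathcal S}\log_+(s/k)\le s$ and $\log_+(k/s)\le u$. Adding the bounds and using $b<2$ proves the upper bound.

For the lower bound, put $q'=qu^{-2/b}$ and $v^2=\min\{P,\rho^2\}/(s\,q'^{\,b})$. Place $s-1$ blocks among the whitened coordinates $2,\dots,\lfloor q'\rfloor$. The completed vector is feasible, $\log M\sim u$, and $\tau v^2\asymp u^2T/(sq^b)\gg u$. Lemma 3 gives the claim.

The entropy is bounded as for type 2, and $\log T=\Lambda+(1+b)\log s=o(s\Lambda)$.

**Proof of Propositions 1–4.** Each type satisfies $\log N_i(\delta)+\log T=o(\mathrm{Cap}_i(a_iT))$. Corollary 1 therefore applies to any combination.

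For adaptation, list all models defined by $\ell_0$, $\ell_1$ and $\ell_2$ bounds that satisfy Assumption 1 with $2B$. Take sparsity levels in $[T]$, and norm bounds and signal strengths in $T^{-2}[T^3]$. Allow each bound to be absent. The list has $\log J=O(\log T)$.

Round the true signal strengths down and the norm bounds up. Shrinking each $w_i$ by at most $T^{-2}$ puts it in the rounded model, whose capacities have the same asymptotics. By (F3), the regret changes by $o(1)$. Apply Theorem 1(b). ∎

## C Proof of Proposition 5

Lemmas 4–6 concern one arm, or a shared parameter, with $\|w\|\le r\le B$.

For a law $\nu$ of $w$, write $m,V,e,f$ as before and put $w^\circ=w-m$. For a measure $\mu\le K\gamma_p$ of mass $a$, define
$$G(\nu,\mu)=\int I_\nu(w;\langle g,w\rangle+\varepsilon)\,\mu(dg),\qquad\varphi(e)=\tfrac12\log(1+e).$$
Let $G_t$ be the value of $G$ at the posterior given $\mathcal F_{t-1}$ and at $\mu_t$.

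**Lemma 4 (One observation).**

*(i) $|G-ae/2|\le K(f+\mathbb E\|w^\circ\|^4)$.*

*(ii) If $\|w\|$ is constant and $a=1$, then $|G-\varphi(e)|\le\epsilon e+C_\epsilon f$ for every $\epsilon>0$.*

*Proof.* Let $U$ be a centered bounded scalar. By (F1), its Bayes error in the Gaussian channel has derivative at least $-\mathbb EU^4$. Hence
$$\tfrac12\mathbb EU^2-\tfrac14\mathbb EU^4\le I(U;U+\varepsilon)\le\varphi(\mathbb EU^2)\le\tfrac12\mathbb EU^2.$$
Take $U=\langle g,w^\circ\rangle$. Under $\gamma_p$, the form $g^\top Vg$ has mean $e$ and variance $2f^2$, and $\langle g,w^\circ\rangle^4$ has mean $3\|w^\circ\|^4$. This proves (i) and the upper bound in (ii).

If $\|w\|$ is constant, then $\|w^\circ\|^2=e-2\langle m,w^\circ\rangle$, whose variance is at most $4B^2f$. So (i) gives the lower bound in (ii) when $e\le e_0:=\epsilon/K$.

It now suffices to find $f_0>0$ such that $f\le f_0$ implies $G\ge\varphi(e)-\epsilon e_0$. The case $f>f_0$ is then covered by enlarging $C_\epsilon$. If no such $f_0$ exists, there are counterexamples with $f\to0$ and $e\to e_\infty$.

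For independent copies, $\mathbb E\langle w^\circ,w'^\circ\rangle^2=f^2$. Thus $\|w^\circ\|^2\to e_\infty$ and $\|w^\circ-w'^\circ\|^2\to2e_\infty$ in probability. For $\chi_g(u)=\mathbb E_\nu\exp(\mathrm iu\langle g,w^\circ\rangle)$, it follows that
$$\int\chi_g(u)\,d\gamma_p\to\exp(-u^2e_\infty/2),\qquad\int|\chi_g(u)|^2\,d\gamma_p\to\exp(-u^2e_\infty).$$
As in Diaconis & Freedman (1984), the law of $\langle g,w^\circ\rangle$ given $g$ converges weakly to $N(0,e_\infty)$ in $\gamma_p$-probability, and hence in $\mu$-probability. Mutual information is nonnegative and weakly lower semicontinuous. Therefore $\liminf G\ge\varphi(e_\infty)$, a contradiction. ∎

**Lemma 5 (Decorrelation).** *For every prior and policy, with $S=\sum_{t\le T}\mathbb Ee_t$,*
$$\sum_{t\le T}\mathbb E[f_t;\,a_t\ge c]\le C(1+\sqrt{S\ell}).$$

*Proof.* Comparison with the best linear update gives
$$e_t-\mathbb E[e_{t+1}\mid\mathcal F_{t-1}]\ge\int\frac{\|V_tg\|^2}{1+g^\top V_tg}\,\mu_t(dg).$$
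For $f>0$, we have $\int\exp(-z\|Vg\|^2/f^2)\,d\gamma_p\le(1+2z)^{-1/2}$. Taking $z=1/(2u^2)$ yields $\gamma_p(\|Vg\|\le uf)\le2u$. Also $\gamma_p(g^\top Vg>v)\le B^2/v$.

Choose constants $u,v$ so that these two sets together have $\mu_t$-mass at most $c/2$. On $\{a_t\ge c\}$, the integral above is then at least $f_t^2/C$. Hence
$$\sum_{t\ge n}\mathbb E[f_t^2;\,a_t\ge c]\le C\,\mathbb Ee_n.$$
By Cauchy–Schwarz, the dyadic block $[n,2n)$ contributes at most $C\sqrt{n\,\mathbb Ee_n}$ to the sum in the lemma.

Blocks with $n<r^{-2}$ contribute at most $2$ in total, because $f_t\le r^2$. There are $O(\ell)$ other blocks. Monotonicity of $\mathbb Ee_t$ gives $\sum_{n=2^k\le T}n\,\mathbb Ee_n\le2S$. Apply Cauchy–Schwarz again. ∎

The next lemma replaces a Gaussian channel by bandit observations, one round at a time. Fix $\beta\in[c,1]$ and $0<\delta\le\beta$. Let $\xi$ be independent and uniform on $[\delta T,2\delta T]$, and put $\tau_t=\xi+\beta(T-t)$.

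Define $\tilde e_t,\tilde f_t,\tilde G_t$ from the posterior given $(\mathcal F_{t-1},\xi,Y_{\tau_t})$, with $Y$ as in (F1). The policy does not see $Y$, so $\mu_t$ is unchanged. Note that $\mathbb E[\tilde e_t\mid\mathcal F_{t-1}]\le e_t$.

**Lemma 6 (Interpolation).** *Let $I=I_\pi(\beta T)$, where $\pi$ is the prior law of $w$. Then $\sum_t\mathbb E\tilde f_t\le\delta I+\delta^{-3}$, and*
$$\sum_t\mathbb EG_t-I-\sum_t\mathbb E\Big[\tilde G_t-\frac\beta2\tilde e_t\Big]\le C\big(\delta(S+I)+\delta^{-1}\big).$$
*For a product prior over arms, or a shared parameter, the same bound holds for the absolute value of the left side.*

*Proof.* Let $\phi_t(u)=\mathbb E\operatorname{tr}\operatorname{Cov}(w\mid\mathcal F_{t-1},Y_u)$. By (F1) and averaging over $\xi$,
$$\mathbb E\tilde f_t^2\le\frac{\phi_t(\delta T)}{\delta T}\le\frac{\phi_1(\delta T)}{\delta T}\le\frac{2I}{(\delta T)^2}.$$
Thus $\sum_t\mathbb E\tilde f_t\le\sqrt{2I}/\delta\le\delta I+\delta^{-3}$.

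Fix $\xi$, and put $\Psi_t(u)=I(w;Y_u\mid\mathcal F_t)$. The difference $\Psi_{t-1}(\tau_t)-\Psi_t(\tau_t)$ is the conditional information between $Y_{\tau_t}$ and round $t$. The contexts and action contribute nothing, since they are independent of $(w,Y)$ given $\mathcal F_{t-1}$.

Pulls of the arm under study contribute $\mathbb E[G_t-\tilde G_t\mid\xi]$, because its reward and $Y$ are independent given $w$. Pulls of other arms contribute a nonnegative amount. That amount is zero for a product prior, since the posterior remains a product, and it is absent for a shared parameter.

Telescoping and (F1) give
$$I_\pi(\xi+\beta T)-\Psi_T(\xi)\ge\sum_t\Big(\frac12\int_{\tau_t}^{\tau_t+\beta}\phi_t(u)\,du+\mathbb E[G_t-\tilde G_t\mid\xi]\Big),$$
with equality in those two cases.

Concavity gives $0\le I_\pi(\xi+\beta T)-I\le2\delta I/\beta$. Also $0\le\Psi_T(\xi)\le\delta T\,\mathbb Ee_{T+1}\le\delta S$.

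Finally, $\phi_t$ is nonincreasing and lies in $[0,B^2]$. So the average over $\xi$ of $\phi_t(\tau_t)-\phi_t(\tau_t+\beta)$ is at most $B^2/(\delta T)$. Replacing each integral by $\beta\phi_t(\tau_t)$ therefore costs at most $C/\delta$ in total, after averaging over $\xi$. ∎

**Proof of Proposition 5.** Put $I_i=I_{\pi_i}(a_iT)$, $D=r\sum_t\mathbb E\Delta_t$ and
$$\mathcal E=\delta\Big(D+\sum_i(S_i+I_i)\Big)+\delta^{-3}\ell.$$
Every posterior, with or without $Y$, has $e\le\delta^2r^2$ and $\mathbb E\|w^\circ\|^4\le\delta^2r^2e$.

*Step 1. Regret and estimation error.* The function $\Phi(v)=\mathbb E\max_i\sqrt{v_i}Z_i$ is smooth on $(0,\infty)^K$ and homogeneous of degree $1/2$. Its $i$th derivative at $(\rho_j^2)_j$ is $a_i\kappa_i/2$. The conditional regret in round $t$ equals
$$\Phi\big((\rho_i^2)_i\big)-\Phi\big((\rho_i^2-e_{t,i})_i\big)+\Delta_t.$$
Taylor's formula gives
$$r\cdot(\text{Bayes regret})=D+\sum_ir\kappa_i\frac{a_iS_i}2+O(\mathcal E).\tag{1}$$

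*Step 2. Pull probabilities.* By smoothness, the posterior-greedy arm is $i$ with conditional probability $a_i+O(\delta^2)$. The two largest scores are within $u$ of each other with probability at most $Cu/r$. So the policy departs from the greedy arm with probability at most
$$\inf_{u>0}\big(Cu/r+\Delta_t/u\big)\le C\sqrt{\Delta_t/r}.$$
Since $\sqrt{e_{t,i}}\le\delta r$, we obtain
$$|a_{t,i}-a_i|\,e_{t,i}\le C\delta\,(e_{t,i}+r\Delta_t).\tag{2}$$

*Step 3. Decorrelation.* On $\{a_{t,i}<a_i/2\}$, we have $f_{t,i}\le C|a_{t,i}-a_i|e_{t,i}$. Use (2) on these rounds and Lemma 5 on the others. This gives $\sum_t\mathbb Ef_{t,i}=O(\mathcal E)$.

*Step 4. Information.* Lemma 4(i), Step 3 and (2) give
$$\sum_t\mathbb EG_{t,i}=a_iS_i/2+O(\mathcal E).$$
Take $\beta=a_i$ in Lemma 6. Its first bound, Lemma 4(i), (2), and $\mathbb E[\tilde e_t\mid\mathcal F_{t-1}]\le e_t$ give
$$\sum_t\mathbb E\big|\tilde G_{t,i}-a_i\tilde e_{t,i}/2\big|=O(\mathcal E).$$
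Its second bound now yields
$$a_iS_i/2\le I_i+O(\mathcal E),\tag{3}$$
with equality up to $O(\mathcal E)$ for product priors.

*Step 5. Conclusion.* Sum (3) over $i$. For small $\delta_0$, the term $\delta\sum_iS_i$ can be absorbed into the left side. Hence
$$\mathcal E\le C\delta\Big(D+\sum_iI_i\Big)+C\delta^{-3}\ell\le C\delta rX+C\delta^{-3}\ell.$$
Substituting (3) into (1) proves both claims. ∎

## D Proof of Theorem 2

Put
$$\psi(e)=\rho-\sqrt{\rho^2-e},\qquad\mathcal I(n)=h+\frac s2\log_+(n/n^*).$$
Note that $2h\le n^*\rho^2\le Ch$. For any prior on the sparse sphere and any policy,
$$\text{Bayes regret}=\zeta_K\sum_t\mathbb E\psi(e_t)+\sum_t\mathbb E\Delta_t.\tag{4}$$
The estimates in Steps 1–3 are uniform over priors, policies and horizons.

*Step 1. Total information.* The class has a $u$-net of size $\binom ps(1+2\rho/u)^s$. Compare the law of the history with its uniform mixture over the net, and take $u^2=s/n$. This gives
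$$I(w;\mathcal F_n)\le\log\binom ps+s\log\big(1+2\rho\sqrt{n/s}\big)+\frac{Ks}2\le(1+o(1))\,\mathcal I(n).$$
By the chain rule, $I(w;\mathcal F_n)=\sum_{t\le n}\mathbb EG_t$. We also have $e\le C\varphi(e)$ and $\log(2+n\rho^2)=o(\mathcal I(n))$. Lemmas 4(ii) and 5 therefore give first $\sum_{t\le n}\mathbb Ee_t\le C\,\mathcal I(n)$, and then
$$\sum_{t\le n}\mathbb E\varphi(e_t)=I(w;\mathcal F_n)+o(\mathcal I(n)).\tag{5}$$

*Step 2. Rounds with large error.* Fix $\eta\in(0,1)$, and call a round *bad* if $e_t>\eta\rho^2$. Partition the class into at most $\exp(2h)$ cells of diameter at most $\rho\sqrt{\eta/2}$. This is possible once $p/s$ is large.

Let $m_t'$ be the posterior mean given the cell as well. Then
$$e_t\le\eta\rho^2/2+\mathbb E\big[\|m_t'-m_t\|^2\mid\mathcal F_{t-1}\big].$$
Apply Lemma 2 to each cell and average. The expected number of bad rounds is at most $Cn^*/\eta$.

Let $n_1=\lceil An^*\rceil$ for a fixed large $A$. Step 1 gives $\mathbb Ee_{n_1}\le C\rho^2/A$. By the supermartingale maximal inequality, a bad round occurs after $n_1$ with probability at most $C/(A\eta)$. At the first such round, apply the preceding count with the current posterior as prior. The expected number of bad rounds after $n_1$ is thus at most $Cn^*/(A\eta^2)$.

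*Step 3. Upper bound in (a).* Concavity of $\varphi$ gives
$$\psi(e)\le e/\rho\le(\rho n^*/h)\,\varphi(e).$$
For $e\le\eta\rho^2$, we also have $\psi(e)\le(1+C\eta)\varphi(e)/\rho$. Use the first bound up to $n_1$, the second on later rounds that are not bad, and $\psi\le\rho$ otherwise.

Since $\rho n^*/h\ge2/\rho$ and $\mathcal I(n_1)\sim h$, Steps 1 and 2 give
$$\sum_{t\le T}\mathbb E\psi(e_t)\le(1+o(1))\Big[\Big(\frac{\rho n^*}h-\frac1\rho\Big)h+\frac{1+C\eta}\rho\,\mathcal I(T)\Big]+\frac{C\rho n^*}{A\eta^2}.$$
The sum is also at most $\rho T$. Take $\eta$ small and then $A$ large. We obtain
$$\sum_{t\le T}\mathbb E\psi(e_t)\le(1+o(1))\Big[\rho\min\{T,n^*\}+\frac s{2\rho}\log_+\frac T{n^*}\Big].\tag{6}$$
The posterior-greedy policy has $\Delta_t=0$, so (4) and Lemma 1 prove the upper bound.

*Step 4. Lower bound in (a).* Use the block prior with $s-1$ blocks of size $\lfloor(p-1)/(s-1)\rfloor$ and $v=\rho/\sqrt s$. Complete it to norm $\rho$ with the first coordinate. Put $\beta=\log(1+\rho^2)/\rho^2\in[c,1]$.

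For $n\ge n^*$, we have $\beta nv^2=2(n/n^*)\log(p/s)$. Lemma 3 gives $I_\pi(\beta n)\ge(1-o(1))\mathcal I(n)$.

Concavity gives $\varphi(e)\ge\beta e/2$ on $[0,\rho^2]$. By Lemma 4(ii),
$$\tilde G_t-\beta\tilde e_t/2\ge-\epsilon\tilde e_t-C_\epsilon\tilde f_t.$$
Apply Lemma 6 with horizon $n$, taking $\epsilon$ small and then $\delta$ small. It yields $I(w;\mathcal F_n)\ge(1-o(1))\mathcal I(n)$ for every policy. With Step 1,
$$\sum_{t\le n}\mathbb E\varphi(e_t)\sim\mathcal I(n)\qquad(n\ge n^*).\tag{7}$$

Take $n=\lceil n^*\rceil$, extending the policy if $T<n$. Then $n\varphi(\rho^2)\sim h$, while $\varphi(\rho^2)-\varphi(e_t)\ge c\|m_t\|^2$. Hence (7) forces
$$\sum_{t\le n}\mathbb E\|m_t\|^2=o(n\rho^2).$$
Since $\mathbb E\|m_t\|^2$ is nondecreasing, its average over the first $\min\{T,n\}$ rounds is also $o(\rho^2)$. These rounds cost at least $(1-o(1))\zeta_K\rho\min\{T,n^*\}$.

On later rounds, use $\psi(e)\ge\varphi(e)/\rho$. By (7), they cost at least $(\zeta_K/\rho)[\mathcal I(T)-h-o(\mathcal I(T))]$. Adding the two parts proves (a).

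*Step 5. Adaptation.* List the models with $s\in[p]$ and $\rho_j=j^{1/3}/\sqrt T\le B$, and give them weights $\omega\propto s^{-2}j^{-2}$. Given a prior on their disjoint union, mix its conditional laws with these weights. Run the posterior-greedy policy of the mixture.

Work under the conditional law of one model, of radius $\rho$. Put $d_t=\|m_t-\bar m_t\|$ and $\lambda=\log(1/\omega)$. Lemma 2 gives $\sum_t\mathbb Ed_t^2\le C\lambda$. The angle bound in App. B.2 gives
$$\Delta_t\le2\zeta_K\min\{\|m_t\|,\ d_t^2/\|m_t\|\}\le2\zeta_Kd_t.$$
By Step 2, the expected number of rounds with $\|m_t\|<\rho/2$ is at most $Cn^*$. Cauchy–Schwarz on these rounds, and the quadratic bound on the others, give
$$\sum_t\mathbb E\Delta_t\le C\sqrt{n^*\lambda}+C\lambda/\rho=o(\mathcal I(T)/\rho),$$
because $\lambda\le C\log(s(2+T\rho^2))=o(\mathcal I(T))$. This is negligible when $T/n^*$ is bounded away from zero. Since (6) holds for every policy, (4) and Lemma 1 give (b) on the grid.

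In this regime $T\rho^2\to\infty$. Rounding a general $\rho$ down to the grid moves it by at most $C/(T^{3/2}\rho^2)=o(\rho)$. By (F3), the regret changes by at most $C/\rho$, which is also negligible. This proves (b).

*Step 6. Worst signal strength.* If $T\le\epsilon n^*$, every policy has regret at most $2\zeta_K\rho T\le C\sqrt{\epsilon hT}$. Otherwise (b) applies, and it remains to maximize the formula in (a).

If $\rho\le(h/T)^{1/4}$, then $\rho\min\{T,n^*\}\le\rho\sqrt{Tn^*}=(1+o(1))\sqrt{2hT}$. For larger $\rho$, this term is at most $Ch/\rho=o(\sqrt{hT})$. The logarithmic term is at most
$$\frac s{2\rho}\sqrt{T/n^*}\le s\sqrt{T/h}=o(\sqrt{hT}).$$
This proves the upper bound in (c). For the lower bound, choose $\rho$ with $n^*=T$, so that $\rho\sim\sqrt{2h/T}$, and apply (a). ∎

## E Limitations and Future Work

- *Computation.* The priors of MPG are obtained by separation, and their posterior means may be expensive to compute. We prove no running-time guarantee and report no experiments.
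- *Contexts.* The proofs use Gaussian contexts, known covariances and independence across arms. The error constants may grow exponentially in $K$.
- *The initial phase.* For arm-specific sparse parameters without an $\ell_1$ bound, we determine the order of the regret, but not the constant multiplying $s\log(p/s)$. Theorem 2 determines that constant only for a shared parameter.
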